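# On the ratio of the Lipschitz and center-Lipschitz constants for polynomial equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Kantorovich hypothesis can be weakened when the Lipschitz constant $\ell$ of the derivative exceeds its center-Lipschitz constant $\ell_0$. We ask how large $\ell/\ell_0$ can be for a polynomial operator of degree at most $d$ between real Banach spaces, when both constants are taken on a ball centered at the starting point. We show that, as $d\to\infty$, the supremum is
$$(d-2)^2+\frac{8}{\pi^2}\log^2 d+O(\log d\,\log\log d).$$
The upper bound is a Markov inequality for polynomials majorized by the norm. For large $d$ it improves the bound $(d-1)^2$ that follows from Sarantopoulos's theorem. The lower bound is realized in $\mathbf R^3$ with the $\ell^1$ norm. In Hilbert spaces the logarithmic term is absent.

*MSC:* 65J15; 65H10; 41A17; 46G25

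*Keywords:* Newton's method; Banach space; Center-Lipschitz condition; Polynomial operator; Markov inequality; Curved majorant

## 1. Introduction

This paper concerns the constants used to guarantee that Newton's method
$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k)\qquad(k\ge0)$$
converges to a solution of $F(x)=0$. Here $F$ acts between real Banach spaces $X$ and $Y$, and $F'(x_0)$ is invertible. Let $\eta=\|x_1-x_0\|$, and let $\ell_0$, $\ell$ be the least constants such that
$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\ell_0\|x-x_0\|,\tag{1}$$
$$\|F'(x_0)^{-1}[F'(x)-F'(z)]\|\le\ell\|x-z\|\tag{2}$$
for all $x,z$ in a closed ball $\bar U(x_0,R)$.

The classical hypothesis is $2\ell\eta\le1$ [9]. Argyros [1] replaced it by $(\ell_0+\ell)\eta\le1$, and Argyros and Hilout [2] weakened it further. The gain in these results depends on the ratio $\ell/\ell_0$. Example 1 of [1] makes this ratio arbitrarily large with a rapidly oscillating transcendental function. The other examples of [1], however, are cubics, and their ratios never exceed $4/3$.

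It is therefore natural to ask how large the ratio can be for a polynomial equation. Let $M_d$ be the supremum of $\ell/\ell_0$ over all $X$, $Y$, $x_0$, $R$ and all continuous polynomial operators $F$ of degree at most $d$ with $\ell_0>0$. Clearly $M_2=1$. We have not found $M_d$ studied in the literature.

The question leads to inequalities of Markov type. Sarantopoulos [13] proved that a polynomial of degree $m$, bounded by $1$ on the unit ball of a real Banach space, has derivative bounded by $m^2$ on that ball; see also [5,8]. Applied to the normalized operator $F'-F'(x_0)$, this gives
$$M_d\le(d-1)^2.\tag{3}$$
Condition (1) says more, because it bounds the polynomial by a multiple of the distance to the center. On the real line this is a case of Turán's problem on curved majorants. It was solved by Rahman [11], whose result gives the ratio $(d-2)^2+1$. Muñoz and Sarantopoulos [10] extended inequalities with curved majorants to Hilbert spaces. For general Banach spaces we know of no earlier improvement of (3).

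The Markov constant $m^2$ is the same on the line as in general Banach spaces, so one might expect Rahman's constant to persist too. It does not. We prove that
$$M_d=(d-2)^2+\frac8{\pi^2}\log^2d+O(\log d\,\log\log d)\qquad(d\to\infty).\tag{4}$$

For the upper bound we restrict the polynomial to ellipses, as in [13], and apply twice a weighted form of the interpolation formula of M. Riesz [12]. The lower bound is harder, since the extremal polynomial has to be a derivative. We construct a function of three variables and control its three partial derivatives simultaneously. Near a vertex of the ball this rests on a congruence modulo $4$. We do not determine the exact value of $M_d$ for any $d\ge4$.

We close with a convergence criterion that uses only $\ell_0$, $\eta$ and the degree, and with examples showing that:

1. $M_3=4$;
2. in Hilbert spaces the ratio is at most $(d-2)^2+2$;
3. the ratio is unbounded, even for cubics, if the ball is replaced by an arbitrary convex set.

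## 2. Analysis of the ratio $\ell/\ell_0$

Throughout, $n=d-2\ge1$, $T_n$ is the Chebyshev polynomial, $\log_+=\max\{\log,0\}$, and the constants in $O(\cdot)$ are absolute. Trigonometric polynomials may take values in a Banach space. We use the classical inequalities of Markov and Bernstein [4] freely.

We begin with the interpolation formula. Its case $\kappa=1$ is due to Riesz.

**Lemma 1.** *Let $\kappa>0$ and $E(\theta)=|\cos\theta+i\kappa\sin\theta|$. There are finitely many nodes $\theta_j$ and weights $c_j>0$, with $\sum c_j=n+\kappa$, such that*
$$\|S'(0)\|\le\sum_jc_j\,\frac{\|S(\theta_j)\|}{E(\theta_j)}\tag{5}$$
*for every trigonometric polynomial $S$ of degree at most $n+1$.*

*Moreover, if $1/(2n)\le\kappa\le n$, then $\tau_j=|\tan\theta_j|\ge1/(2n)$ for all $j$. In that case every continuous $\chi\ge0$ on $[1/(2n),\infty]$ satisfies*
$$\sum_jc_j\chi(\tau_j)\le\frac2\pi\int_{1/(2n)}^\infty\frac{\chi(\tau)}{\tau^2}\,d\tau+\frac{2V}{n},\tag{6}$$
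*where $V$ is the total variation of $\chi(\tau)(1+\tau^{-2})$ plus its two end values.*

**Proof.** Write
$$e^{in\theta}(\cos\theta+i\kappa\sin\theta)=E(\theta)e^{i\psi(\theta)},$$
with $\psi$ continuous and $\psi(0)=0$. Then $\psi'=n+\kappa/E^2$. The trigonometric polynomial $A=E\cos\psi$ has exact degree $n+1$, and it has $2n+2$ simple real zeros $\theta_j$ modulo $2\pi$. For scalar $S$, the function
$$\frac{S(\theta)}{A(\theta)}-\sum_j\frac{S(\theta_j)}{2A'(\theta_j)}\cot\frac{\theta-\theta_j}2$$
is entire and bounded, hence constant. Since $A(0)=1$ and $A'(0)=0$, differentiation at $0$ gives
$$S'(0)=\sum_jc_j\sin\psi(\theta_j)\frac{S(\theta_j)}{E(\theta_j)},\qquad c_j=\frac1{4\psi'(\theta_j)\sin^2(\theta_j/2)}.$$
Applying linear functionals extends this identity to vector-valued $S$, and (5) follows. The choice $S=E\sin\psi$ gives $\sum c_j=n+\kappa$.

Now let $1/(2n)\le\kappa\le n$, so that $n\le\psi'\le3n$. The nodes are symmetric under $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi$. Number those in $(0,\pi/2]$ by $\psi(\theta_j)=(j-\frac12)\pi$. Then $\theta_1\ge\pi/(6n)>1/(2n)$. Since $n\theta\le\psi\le n\theta+\pi/2$ on $[0,\pi/2]$, we also have $\theta_j\in I_j=[(j-1)\pi/n,\,j\pi/n]$. The weights of $\theta_j$ and its symmetric images add up to at most $2/(n\sin^2\theta_j)$.

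Put $G(\theta)=\chi(\tan\theta)/\sin^2\theta$ on $[\arctan(1/(2n)),\pi/2]$, and $G=0$ elsewhere. Then
$$G(\theta_j)\le\frac n\pi\int_{I_j}G+\operatorname{Var}_{I_j}G.$$
Summing over $j$ and substituting $\tau=\tan\theta$ gives (6). □

For $0<\sigma\le\infty$ set
$$\Lambda(\sigma)=\frac2\pi\log_+\frac n\sigma+18 .$$

**Lemma 2.** *Let $S$ be a trigonometric polynomial of degree at most $n+1$ with $\|S(\theta)\|\le|\cos\theta|+\sigma|\sin\theta|$ for all $\theta$, where $1/(2n)\le\sigma<\infty$. Then*
$$\|S'(0)\|\le n+\sigma\Lambda(\sigma).$$

**Proof.** Use Lemma 1 with $\kappa=\sigma$. If $\sigma>n$, then $\|S\|\le\sqrt2E$, so $\|S'(0)\|\le\sqrt2(n+\sigma)\le n+2\sigma$.

Let $\sigma\le n$. We have $\|S(\theta)\|/E(\theta)\le1+\chi(|\tan\theta|)$, where $\chi(\tau)=\min\{\sigma\tau,1/(\sigma\tau)\}$. The integral in (6) equals $\sigma\log(2n/\sigma)+\sigma/2$. The function $\chi$ rises to $1$ and then falls to $0$, while $\chi/\tau^2$ decreases from $2n\sigma$. Hence $V\le2+4n\sigma\le8n\sigma$. By (5) and (6),
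$$\|S'(0)\|\le n+\sigma+\frac{2\sigma}\pi\Big(\log\frac{2n}\sigma+\frac12\Big)+16\sigma\le n+\sigma\Lambda(\sigma).\qquad\square$$

These lemmas yield the Markov inequality that we need.

**Theorem 1.** *Let $P$ be a continuous polynomial of degree at most $n+1$ between real Banach spaces, with $\|P(x)\|\le\|x\|$ for $\|x\|\le1$. Then*
$$\|P'(x)\|\le n^2+\frac8{\pi^2}\log^2n+O(1+\log n)\qquad(\|x\|\le1).\tag{7}$$
*Moreover, if $\|x\|<1$ and $b=n\|x\|/\sqrt{1-\|x\|^2}\le2n^2$, then*
$$\|P'(x)\|\le b+\frac2\pi\log_+b+18.\tag{8}$$

**Proof.** Fix unit vectors $e,v$ and put
$$S(\theta,\varphi)=P(\cos\theta\cos\varphi\;e+\sin\theta\sin\varphi\;v).$$
This is a trigonometric polynomial of degree at most $n+1$ in each variable. The argument of $P$ lies in the unit ball, and
$$\|S(\theta,\varphi)\|\le|\cos\theta\cos\varphi|+|\sin\theta\sin\varphi|.$$
Let
$$S_1(\varphi)=\partial_\theta S(0,\varphi)=\sin\varphi\,P'(\cos\varphi\;e)v.$$
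Lemma 2, with continuity in the case $\cos\varphi=0$, gives
$$\|S_1(\varphi)\|\le n|\cos\varphi|+|\sin\varphi|\,\Lambda(|\tan\varphi|)\quad\text{if }|\tan\varphi|\ge1/(2n).\tag{9}$$
This proves (8).

Next apply Lemma 1 to $S_1$ with $\kappa=1/n$. Then $E(\varphi)\ge\max\{|\cos\varphi|,|\sin\varphi|/n\}$. By (9), at each node,
$$\|S_1\|/E\le n+\chi(\tau_j),\qquad\chi(\tau)=\min\{\tau,n\}\Lambda(\tau).$$
The function $\chi$ is non-decreasing and at most $18n$. The function $\chi/\tau^2$ decreases from $2n\Lambda(1/(2n))$. Thus $V=O(n(1+\log n))$. Also
$$\int_{1/(2n)}^\infty\frac{\chi(\tau)}{\tau^2}\,d\tau=\frac1\pi\log^2(2n^2)+18\log(2n^2)+18.$$
Since $S_1'(0)=P'(e)v$, estimates (5) and (6) give
$$\|P'(e)v\|\le n\Big(n+\frac1n\Big)+\frac2{\pi^2}\log^2(2n^2)+O(1+\log n).$$
This is (7) on the unit sphere. For $0<r<1$, the polynomial $P(rx)/r$ satisfies the same hypothesis, and its derivative at $e$ is $P'(re)$. Hence (7) holds on the whole ball. □

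We turn to the lower bound. From here to the end of the proof of Theorem 2, $n$ is sufficiently large. Set
$$L=\log n,\qquad y=L^9/n,\qquad\Omega=\{(p,q):p\ge y,\ q\ge y,\ pq\le L^{-8}\}.$$
Let $\mu$ be the measure $\frac4{\pi^2}(1-\frac1L)\,dp\,dq$ on $\Omega$. On $\Omega$ we have $y\le p,q\le1/y$. Direct integration gives $\mu(\Omega)\le2L^{-7}$ and
$$K:=\int\frac{d\mu}{pq}=\frac8{\pi^2}\Big(1-\frac1L\Big)(L-13\log L)^2\le L^2.\tag{10}$$

For $u=\cos\alpha$ and $v=\cos\beta$, put $\theta=(\alpha+\beta)/2$ and $\varphi=(\alpha-\beta)/2$, and write
$$s=\frac{u+v}2=\cos\theta\cos\varphi,\qquad t=\frac{u-v}2=-\sin\theta\sin\varphi.$$
Define
$$h_p(\theta)=\frac1{p\cos\theta-i\sin\theta},\qquad\nu(\alpha,v)=s\int h_p(\theta)h_q(\varphi)\,d\mu,\qquad W(\alpha,v)=t\,\nu(\alpha,v).$$
Because $\mu$ is symmetric in $p$ and $q$, these functions depend on $\beta$ only through $v$. From $|h_p(\theta)\cos\theta|\le1/p$ and $|h_p(\theta)\sin\theta|\le1$ we get
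$$|\nu|\le L^2,\qquad|W|\le2L^{-7}|s|.\tag{11}$$

The key property of $W$ is a cancellation when $u$ and $v$ are exchanged. Let $k_p(\theta)=-i\sin\theta\,h_p(\theta)$, so that $W=s\int k_p(\theta)k_q(\varphi)\,d\mu$. Exchanging $\alpha$ and $\beta$ fixes $\theta$ and $s$, and conjugates $k_q(\varphi)$. Furthermore,
$$\operatorname{Re}k_p(\theta)=\frac{\sin^2\theta}{p^2\cos^2\theta+\sin^2\theta}\ge0,\qquad\int_0^\infty\operatorname{Re}k_p(\theta)\,dp=\frac\pi2|\tan\theta|.$$
Therefore, for $s\ne0$,
$$\operatorname{sgn}(s)\operatorname{Re}[W(\alpha,v)+W(\beta,u)]=2|s|\int\operatorname{Re}k_p(\theta)\operatorname{Re}k_q(\varphi)\,d\mu\le2\Big(1-\frac1L\Big)|t|.\tag{12}$$

On the diagonal $v=u$ we have
$$\nu_0(\alpha):=\nu(\alpha,\cos\alpha)=\int\frac{\cos\alpha}{q(p\cos\alpha-i\sin\alpha)}\,d\mu,\qquad\nu_0'(\alpha)=i\int\frac{h_p(\alpha)^2}q\,d\mu.$$
Note that $|h_p|^2\le1/(py)$ and $\int d\mu/q\le L^{-8}/y$. For $0\le\alpha\le\pi$ it follows that
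$$\nu_0(0)=K,\qquad u\operatorname{Im}\nu_0\ge0,\qquad|\nu_0'|\le L^2/y,\qquad|\nu_0|\le2L^{-8}\ \text{ if }|u|\le y.\tag{13}$$

**Lemma 3.** *There are real polynomials $\Psi(u,v)$ and $Q(u,v)$, with $\deg\Psi\le n+2$, such that on $[-1,1]^2$*
$$\Psi_u=tQ,\qquad Q=\operatorname{Re}(e^{-in\alpha}\nu)+O(n^{-10}),\tag{14}$$
$$\Psi_v=O(L^{-7}y),\qquad\Psi_{vv}=O(L^{-7}).\tag{15}$$

**Proof.** We have
$$h_p(\theta)=\frac2{1+p}\sum_{j\ge0}\Big(\frac{1-p}{1+p}\Big)^je^{i(2j+1)\theta},\qquad\Big|\frac{1-p}{1+p}\Big|\le1-y,$$
and $(2j+1)\theta+(2l+1)\varphi=(j+l+1)\alpha+(j-l)\beta$. By the symmetry of $\mu$,
$$\nu=s\sum_{k\ge1}e^{ik\alpha}N_k(v).$$
Here $N_k$ is a real polynomial of degree at most $k-1$, bounded by $4k(1-y)^{k-1}$ on $[-1,1]$. Define
$$Q=s\sum_{1\le k\le n/2}T_{n-k}(u)N_k(v).$$
Then $\deg Q\le n$. Since $ny=L^9$, Markov's inequality shows that $Q-\operatorname{Re}(e^{-in\alpha}\nu)$ and its first two $v$-derivatives are $O(n^{-10})$.

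Expand $tQ$ in Chebyshev polynomials of $u$, and integrate termwise by the rule
$$\int T_j=\frac{T_{j+1}}{2(j+1)}-\frac{T_{j-1}}{2(j-1)}.$$
This defines $\Psi$, which has degree at most $n+2$ and satisfies (14). As a function of $\alpha$, it contains only frequencies of modulus at least $n/2-3$.

Bohr's inequality [3] states that $\|S\|_\infty\le\pi\|S'\|_\infty/(2\lambda)$ when all frequencies of the trigonometric polynomial $S$ have modulus at least $\lambda>0$. Now $\partial_\alpha\Psi=-\sin\alpha\;tQ$ and $L^2/n=L^{-7}y$. Thus (15) follows once we show
$$W_v=O(K),\qquad\sin\alpha\,W_{vv}=O(K/y).\tag{16}$$

Fix $\alpha$. Symmetrizing in $p$ and $q$ gives $W=\int w\,d\mu$, where
$$w=\frac{st}{2}\big[h_p(\theta)h_q(\varphi)+h_q(\theta)h_p(\varphi)\big]=\frac{st\,[pqs+t-\frac i2(p+q)\sin\alpha]}{D_pD_q},$$
$$D_p=\frac1{h_p(\theta)h_p(\varphi)}=p^2s+t-ip\sin\alpha.$$
The numerator of $w$ is a polynomial of degree at most three in $v$. The function $D_p$ is affine in $v$, with slope $(p^2-1)/2$. For $v\in[-1,1]$,
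$$|w|\le\min\Big\{|s|,\frac{|t|}{pq}\Big\},\qquad\max\{|t|,\ p^2|s|,\ p|\sin\alpha|\}\le|D_p|\le1+p^2.$$

Fix $v$, and let
$$\rho=\min\Big\{\frac{|D_p|}{1+p^2},\frac{|D_q|}{1+q^2}\Big\}.$$
Then $0<\rho\le1$ and $\rho\ge y|\sin\alpha|/2$. Suppose, say, that the minimum is attained at $p$. If $p\le1$ then $|t|\le2\rho$, and if $p>1$ then $|s|\le2\rho$.

Take an interval $J\subset[-1,1]$ of length $\rho$ containing $v$. Since $pq\le1$, in either case $|w|\le3\rho/(pq)$ on $J$. On $J$, each of $D_p$, $D_q$ differs from its value at $v$ by at most half the modulus of that value. Apply Markov's inequality on $J$ to the numerator of $w$, and then Leibniz's rule. This gives
$$\partial_v^jw=O\big(\rho^{1-j}/(pq)\big)\qquad(j=1,2).$$
Integration against $\mu$ proves (16). □

We can now construct the nearly extremal polynomial.

**Theorem 2.** *For all sufficiently large $n$ there is a real polynomial $f$ on $\mathbf R^3$, of degree at most $n+2$, such that*
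$$|\partial_if(\xi)|\le\|\xi\|_1\qquad(\|\xi\|_1\le1,\ i=1,2,3)\tag{17}$$
*and*
$$\partial_2\partial_3f(1,0,0)=n^2+\frac8{\pi^2}\log^2n+O(\log n\,\log\log n).\tag{18}$$

**Proof.** Let $g$ be an antiderivative of $T_n$. For signs $\varepsilon=(\varepsilon_2,\varepsilon_3)$ put
$$u=\xi_1+\varepsilon_2\xi_2+\varepsilon_3\xi_3,\qquad v=u-2\varepsilon_2\xi_2,\qquad v'=u-2\varepsilon_3\xi_3.$$
Write $\langle\cdot\rangle$ for the average over the four choices of signs, and define
$$f(\xi)=\big\langle\varepsilon_2\varepsilon_3\,[\xi_1g(u)+\Psi(u,v)+\Psi(u,v')]\big\rangle.$$
By (13)–(15),
$$\partial_2\partial_3f(1,0,0)=T_n'(1)+2\Psi_{uu}(1,1)-2\Psi_{vv}(1,1)=n^2+K+O(L^{-7}).$$
Together with (10), this proves (18).

It remains to prove (17). Since $f$ is symmetric in $\xi_2$ and $\xi_3$, only $i=1,2$ need be considered. By continuity we may assume $\xi\ne0$. Set
$$m=|\xi_2|+|\xi_3|,\qquad I=[\xi_1-m,\xi_1+m]\subset[-1,1],$$
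$$A=\xi_1T_n(u)+\Psi_u(u,v)+\Psi_u(u,v'),\qquad H(u)=\Psi_v(u,u),\qquad B=g+2H.$$
By (15), both $\Psi_v(u,v)$ and $\Psi_v(u,v')$ equal $H(u)+O(L^{-7}m)$. These two terms enter $\partial_2f$ with opposite signs, and $\partial_1f$ with the same sign. Hence
$$\partial_2f=\langle\varepsilon_3A\rangle+O(L^{-7}m),\qquad\partial_1f=\langle\varepsilon_2\varepsilon_3(A+B(u))\rangle+O(L^{-7}m).\tag{19}$$

Take $\alpha=\arccos u\in[0,\pi]$. From (14) and (15),
$$2H'(u)=-\operatorname{Re}(e^{-in\alpha}\nu_0)+O(L^{-7}),\qquad B'(u)=\operatorname{Re}\big(e^{-in\alpha}(1-\nu_0)\big)+O(L^{-7}).\tag{20}$$
We shall also use that every $C^1$ function $G$ on $I$ satisfies
$$|\langle\varepsilon_2\varepsilon_3G(u)\rangle|\le\min\{|\xi_2|,|\xi_3|\}\max_I|G'|\le\frac m2\max_I|G'|.\tag{21}$$

*Case 1: $m>L^{-6}|\xi_1|$.* Here $\|\xi\|_1\le2L^6m$. By (11) and (14), $|A|\le|\xi_1|+O(m/L)$. By (21), $|\langle\varepsilon_2\varepsilon_3g(u)\rangle|\le m/2$.

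If $\|\xi\|_1\ge y$, then (15) gives $H=O(L^{-7}\|\xi\|_1)=O(m/L)$. If $\|\xi\|_1<y$, then (13) and (20) give $H'=O(L^{-7})$ on $I$, and (21) applies. In both situations $\langle\varepsilon_2\varepsilon_3H(u)\rangle=O(m/L)$.

By (19), both derivatives are bounded by $|\xi_1|+m/2+O(m/L)\le\|\xi\|_1$.

*Case 2: $m\le L^{-6}|\xi_1|$.* Now all points of $I$ have the sign of $\xi_1$. Put $Z=W(\alpha,v)+W(\alpha,v')$. By (11) and (14),
$$|Z|\le L^2m,\qquad A=\operatorname{Re}\big(e^{-in\alpha}(\xi_1+Z)\big)+O(n^{-10}m).$$
Changing $\varepsilon_2$ exchanges $u$ and $v$, while changing $\varepsilon_3$ exchanges $u$ and $v'$. So (12) yields
$$\operatorname{sgn}(\xi_1)\langle\operatorname{Re}Z\rangle\le(1-1/L)m.$$

Suppose that complex numbers $\gamma$, one for each choice of signs, satisfy
$$\operatorname{sgn}(\xi_1)\operatorname{Re}\gamma\le0,\qquad\gamma=O(L^2m).\tag{22}$$
The inequality $|\xi_1+z|\le|\xi_1|+\operatorname{sgn}(\xi_1)\operatorname{Re}z+|z|^2/(2|\xi_1|)$ then gives
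$$\langle|\xi_1+Z+\gamma|\rangle\le\|\xi\|_1-m/L+O(m/L^2).\tag{23}$$
With $\gamma=0$, estimates (19) and (23) prove (17) for $i=2$.

For $i=1$, let $\omega=\max_{z\in I}\sqrt{1-z^2}$. Besides (23) we have a cruder estimate, which follows from (11) and (19)–(21):
$$|\partial_1f|\le|\xi_1|\,|\langle\varepsilon_2\varepsilon_3T_n(u)\rangle|+O(L^2m).\tag{24}$$
There are three subcases.

*Case 2a: $\omega>3y$ and $m\ge\omega/(8n)$.* Put
$$\gamma(\alpha)=-\frac{i\sin\alpha}n\big(1-\nu_0(\alpha)\big),\qquad\Gamma(u)=B(u)-\operatorname{Re}(e^{-in\alpha}\gamma).$$
Then $\operatorname{Re}\gamma=-\sin\alpha\operatorname{Im}\nu_0/n$ and $\gamma=O(L^2\omega/n)$. So (22) holds by (13). From (20) and (13),
$$\Gamma'(u)=\frac{\operatorname{Re}(e^{-in\alpha}\gamma'(\alpha))}{\sin\alpha}+O(L^{-7})=O\Big(\frac{L^2}{n\sqrt{1-u^2}}+L^{-7}\Big).$$
Comparison with $(1-|z|)^{-1/2}$ gives $\int_I(1-z^2)^{-1/2}dz\le4\sqrt2\,m/\omega$. As $\omega>y$, the oscillation of $\Gamma$ on $I$ is $O(L^{-7}m)$. By (19) and (23),
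$$|\partial_1f|\le\langle|\xi_1+Z+\gamma|\rangle+O(L^{-7}m)\le\|\xi\|_1.$$

*Case 2b: $\omega>3y$ and $m<\omega/(8n)$.* For $z\in I$ we have $1-z^2\ge\omega^2-4m\ge\omega^2/4$. Hence $|T_n'|\le2n/\omega$ on $I$. By (21), $|\langle\varepsilon_2\varepsilon_3T_n(u)\rangle|\le1/8$. Now (24) gives $|\partial_1f|\le|\xi_1|/8+O(L^{-4}|\xi_1|)\le|\xi_1|$.

*Case 2c: $\omega\le3y$.* Here $|\xi_1|\ge1/2$ and $2m\le\omega^2\le9y^2$. In view of (24) and $L^2y^2=L^{20}/n^2$, it suffices to prove that
$$|\langle\varepsilon_2\varepsilon_3T_n(u)\rangle|\le1-cL^{-18}\tag{25}$$
for an absolute constant $c>0$. By the parity of $T_n$ we may take $\xi_1>0$. The four values of $u$ are then $\cos\alpha_\varepsilon$, with $0\le\alpha_\varepsilon\le4y$.

Let $\varsigma=\pm1$ be the sign of the average in (25), chosen arbitrarily if the average is zero. Write
$$n\alpha_\varepsilon/\pi=j_\varepsilon+\delta_\varepsilon,\qquad j_\varepsilon\in\mathbf Z,\qquad(-1)^{j_\varepsilon}=\varsigma\varepsilon_2\varepsilon_3,\qquad|\delta_\varepsilon|\le1.$$
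The left side of (25) equals $\langle\cos\pi\delta_\varepsilon\rangle$.

Two of the $j_\varepsilon$ are even and two are odd, and the odd ones have the same value of $\varepsilon_2\varepsilon_3$. Therefore
$$\sum_\varepsilon\varepsilon_2\varepsilon_3\,j_\varepsilon^2\equiv2\pmod4.$$
On the other hand, $\sum\varepsilon_2\varepsilon_3\cos\alpha_\varepsilon=0$ by the definition of $u$. Expanding the cosine gives
$$\sum_\varepsilon\varepsilon_2\varepsilon_3(j_\varepsilon+\delta_\varepsilon)^2=O(n^2y^4)=o(1).$$
Consequently $\sum|\delta_\varepsilon|(2|j_\varepsilon|+1)\ge1$. Since $j_\varepsilon=O(L^9)$, some $|\delta_\varepsilon|$ is at least a constant multiple of $L^{-9}$. Finally $\cos\pi\delta\le1-2\delta^2$ for $|\delta|\le1$, which gives (25). □

Combining the two theorems answers the question of the Introduction.

**Theorem 3.** *As $d\to\infty$,*
$$M_d=(d-2)^2+\frac8{\pi^2}\log^2d+O(\log d\,\log\log d).$$
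*The same formula holds if the supremum defining $M_d$ is restricted to $X=Y=(\mathbf R^3,\|\cdot\|_1)$.*

**Proof.** Given $F$, let
$$P(x)=\frac1{\ell_0R}F'(x_0)^{-1}[F'(x_0+Rx)-F'(x_0)].$$
This operator-valued polynomial has degree at most $n+1$. By (1) it satisfies the hypothesis of Theorem 1, and by (2) we have $\ell/\ell_0=\sup_{\|x\|\le1}\|P'(x)\|$. So (7) gives the upper bound.

For the lower bound, let $f$ be as in Theorem 2 and let $e_1=(1,0,0)$. Take any $b\in\mathbf R^3$, and put
$$F(\xi)=\xi-b+f(\xi)e_1,\qquad x_0=0,\qquad R=1.$$
Then $F'(0)$ is the identity, and $\|F'(\xi)-F'(0)\|=\max_i|\partial_if(\xi)|$. Hence $0<\ell_0\le1$ by (17), while $\ell\ge\partial_2\partial_3f(e_1)$. Now apply (18). □

**Remark 1.** Theorem 3 improves (3) by about $2d$. It also shows that Rahman's constant fails in Banach spaces by an unbounded amount. The example is a derivative, but it belongs to the larger class of Theorem 1. So the coefficient $8/\pi^2$ in (7) is best possible as well.

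**Remark 2.** Any criterion in terms of $\ell_0$, $\ell$, $\eta$ that guarantees a solution for all operators must imply $2\ell_0\eta\le1$. Otherwise it would apply to $\ell_0x^2/2-x+\eta=0$ when this equation has no real root. For polynomial operators of degree at most $d$ on a ball centered at $x_0$, such a criterion can therefore enlarge the Newton–Kantorovich bound on $\eta$ by a factor of at most $M_d$.

A bound on $M_d$ also removes the need to compute $\ell$. The next result is the criterion of Argyros and Hilout [2] with $\ell$ replaced by such a bound.

**Proposition 1.** *Let $F$ be a continuous polynomial operator of degree at most $d$, with $F'(x_0)$ invertible. Suppose that (1) holds on $\bar U(x_0,1/\ell_0)$ for some $\ell_0>0$. If $M\ge M_d$ and*
$$\ell_0\eta\le\frac4{4+\sqrt M+\sqrt{M+8}},\tag{26}$$
*then Newton's method is well defined and converges to a solution in that ball.*

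**Proof.** Rescale so that $\ell_0=1$. Then (2) holds on the unit ball about $x_0$ with constant $M$. Define
$$t_0=0,\qquad t_1=\eta,\qquad t_2=\eta+\frac{\eta^2}{2(1-\eta)},\qquad t_{k+2}=t_{k+1}+\frac{M(t_{k+1}-t_k)^2}{2(1-t_{k+1})}\quad(k\ge1).$$
Put $r_k=(t_{k+1}-t_k)/(1-t_k)$ and $a=4/(\sqrt M+\sqrt{M+8})\le1$. Condition (26) gives $r_1\le a^2/2$. For $k\ge1$,
$$r_{k+1}=\frac{Mr_k^2}{2(1-r_k)^2},$$
and $a^2/2$ is a fixed point of this increasing map of $[0,1)$. So $r_k\le a^2/2$ for $k\ge1$. It follows that $t_k$ is non-decreasing and stays below $1$.

By (1), $\|F'(x)^{-1}F'(x_0)\|\le1/(1-\|x-x_0\|)$ in the open ball, and $\|F'(x_0)^{-1}F(x_1)\|\le\eta^2/2$. By (2), $\|F'(x_0)^{-1}F(x_{k+1})\|\le M\|x_{k+1}-x_k\|^2/2$. Induction now gives $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$. Hence $x_k$ converges and $F(x_k)\to0$. □

**Remark 3.** With $M=(d-1)^2$, the right side of (26) exceeds $0.19$ for $d\le9$. For comparison, the conditions $\ell_0\eta\le(14-4\sqrt6)/25\approx0.168$ of [7] and $\ell_0\eta\le3-2\sqrt2\approx0.172$ of [6] also use only (1), but they do not require $F$ to be a polynomial.

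The three examples announced in the Introduction follow.

**Example 1.** On the unit ball of $(\mathbf R^3,\|\cdot\|_1)$, with $x_0=0$, let
$$F(\xi)=\xi-b+4\xi_1\xi_2\xi_3\,e_1.$$
Since $4|\xi_i\xi_j|\le\|\xi\|_1^2$ for $i\ne j$, we have $\ell_0\le1$. The mixed derivative $\partial_2\partial_3F(e_1)$ shows that $\ell\ge4$. Together with (3), this gives $M_3=4$. For cubic operators, (26) with $M=4$ reads
$$\ell_0\eta\le1-1/\sqrt3=0.4226\ldots$$

**Example 2.** On $[-1,1]$, with $x_0=0$, let $F'(x)=1+xT_n(x)$. Then $\ell_0=1$ and $\ell=n^2+1$; this is Rahman's extremal polynomial.

If $X$ is any Hilbert space, the ratio is at most $n^2+2$; compare [10]. Indeed, as in the proof of Theorem 1, it suffices to estimate the gradient of a scalar $P$ at a unit vector $e$. Markov's inequality, applied to $P(re)/r$, bounds the radial derivative by $n^2+1$. Bernstein's inequality on great circles bounds the tangential gradient by $n+1$. Finally,
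$$\sqrt{(n^2+1)^2+(n+1)^2}\le n^2+2.$$

**Example 3.** Let $F(\xi)=\xi-b+\xi_1\xi_2\xi_3\,e_1$ and $x_0=0$, again in the $\ell^1$ norm. Take (1) and (2) on the box $|\xi_1|\le1$, $|\xi_2|\le\delta$, $|\xi_3|\le\delta$. Then $\ell_0\le\delta$ and $\ell\ge1$. Letting $\delta\to0$ shows that no bound in terms of the degree holds on general convex domains.
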